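\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{An exact threshold for tilt stability of\\ Gaussian random semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

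\begin{document}
\maketitle

\begin{abstract}
We study tilt stability over the spectrahedron $\{x\in\R^m\,|\,I+\sum_i x_iB_i\succeq0\}$, where the $B_i$ are independent $n\times n$ matrices from the Gaussian orthogonal ensemble and the objective may be chosen after seeing them. Almost surely, a minimizer of a smooth convex objective is tilt-stable whenever the rank of its multiplier exceeds $r^*=\lfloor(2m-2)/(n+1)\rfloor$. We prove that this cutoff is exact when $m=o(n^2)$: with probability at least $1-Cm/n^2$, some linear objective whose multiplier has rank $r^*$ has no tilt-stable minimizer. Moreover, the probability that all minimizers of all nonzero linear objectives are tilt-stable equals $1$ if $n\ge 2m-2$ and is at most $C/n$ if $n\le 2m-3$, so the whole transition is caused by a single variable. Both results follow from a description, valid with high probability, of which faces of fixed positive dimension and of corank $o(n)$ occur. For $m\le(1/2-\varepsilon)n$ we also show that, with high probability, the minimizer is a Lipschitz function of the unit cost vector, with a constant depending only on $\varepsilon$.
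\end{abstract}

\section{Introduction}\label{sec1}

A local minimizer is tilt-stable, in the sense of Poliquin and Rockafellar \cite{PR98}, if it stays unique and moves in a Lipschitz way when a small linear term is added to the objective. For one given problem, this property can now be tested in many settings. Gfrerer and Mordukhovich \cite{GM15} treated nonlinear programs under weak constraint qualifications, and Benko et al.\ \cite{BGM19} treated programs with one second-order cone. Convex, spectral and composite models were studied in \cite{Nghia24,DSW25,MTW25}. For linear semidefinite programs (SDPs), the relevant second-order condition is tied to nondegeneracy of the dual problem \cite{CS08}.

Liu, Pan and Bi \cite{LPB24} considered SDPs with a convex feasible set and found a sufficient condition with an unusual feature. By their Theorem 3.1 and Corollary 3.1, the multipliers enter the condition only through one integer, their minimum rank, and the condition becomes easier to satisfy as this integer grows. They also pointed out a gap between this condition and their necessary one. This suggests a question about a feasible set rather than about one problem. \emph{How large must the rank of the multiplier be in order to force tilt stability, whatever the objective is? In particular, when is every objective tilt-stable?}

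We answer this question for the standard random model, in the range $m=o(n^2)$. Let $\Sn$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $G_1,\ldots,G_m$ be independent standard Gaussian vectors of $\Sn$. We consider
\begin{equation}\label{prob}
 \min_{x\in\R^m}\big\{\varphi(x)\ \ {\rm s.t.}\ \ g(x):=I+\B x\succeq0\big\},\qquad
 \B x:=\frac{\G x}{\sqrt{2n}},\quad \G x:=\sum_{i=1}^m x_iG_i,
\end{equation}
where $\varphi\!:\R^m\to\R$ is convex and continuously differentiable. The feasible set is denoted by $\Gamma$. Up to scaling, it is the random spectrahedron of Breiding, Kozhasov and Lerario \cite{BKL19}, who studied its volume, its boundary and singular points. For a \emph{generic} linear objective, the solution is unique and nondegenerate \cite{AHO97,Shapiro97}, its rank obeys Pataki's bounds \cite{Pataki98}, and in a related Gaussian model the law of this rank is known \cite{AB15}. These results discard a null set of objectives, and our question concerns precisely that set. In this respect it resembles the neighborliness problem for random polytopes \cite{DT05}. It differs from feasibility transitions for random SDPs, such as the one for ellipsoid fitting \cite{MW26}.

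The main result is Theorem \ref{thm-face}. Put $t_r:=nr-r(r-1)/2$, and call the nullity of $g$ on the relative interior of a face of $\Gamma$ the corank of that face. For $d\ge1$ and $1\le r\le n$, we prove that $\Gamma$ has a face of dimension $d$ and corank $r$ with probability at least $1-C_d\,r/n$ if
\begin{equation}\label{range}
 0\le(d+1)(t_r-m+d)\le r(n-r),
\end{equation}
and with probability zero otherwise. The lower bound is informative when $r/n$ is small. The case $d=1$ identifies
\begin{equation}\label{rstar}
 r^*:=\Big\lfloor\frac{2m-2}{n+1}\Big\rfloor
\end{equation}
as the critical rank. In Section \ref{sec3.1} we show that, almost surely, a multiplier of rank larger than $r^*$ forces tilt stability. We also obtain, with high probability, a dimension-free Lipschitz constant for linear objectives when $m\le(1/2-\varepsilon)n$. Section \ref{sec3.2} proves the main result. In Section \ref{sec3.3} we deduce that $r^*$ cannot be lowered, with probability at least $1-Cm/n^2$, and that tilt stability of all nonzero linear objectives has probability $1$ for $n\ge2m-2$ and at most $C/n$ for $n\le 2m-3$.

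The necessity of \eqref{range} is a dimension count of a familiar kind. For instance, $n\le2m-3$ is the classical condition for a general hypersurface of degree $n$ in complex projective $m$-space to contain a line. The difficulty lies in the converse. The line must be real, it must lie on the semidefinite part of the determinantal hypersurface, and at the threshold there is no spare parameter. Nor is there a topological reason for it to exist; see Remark \ref{rem-ball}. We plant a face and compare the planted law with the Gaussian one by a truncated second moment. This technique comes from the study of spiked tensors \cite{MRZ17,PWB20}, and second moments were used by Subag \cite{Subag23} to produce real zeros of random polynomial systems. Two further points make the threshold exact here. An elementary inequality (Lemma \ref{lem-scalar}) shows that the cost of semidefiniteness is affordable even at the critical dimension. At that dimension the second moment may diverge as a smoothing parameter tends to zero, but only like a power of its logarithm and with an exponentially small coefficient. The smoothing can therefore be taken so small that Milnor's bound \cite{Milnor64} removes it.

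\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Linear mappings from $\R^m$ to $\Sn$ form the Euclidean space $\HH:=\R^m\otimes\Sn$, and the law of $\G$ is the standard Gaussian measure $\gamma$ on $\HH$. For a subspace $U\subset\R^n$ of dimension $r\ge1$, let $P_U$ be the orthogonal projector onto $U$, and set
\[
 T_U:=\{M\in\Sn\,|\,P_{U^\perp}MP_{U^\perp}=0\},\qquad T_U^0:=\{M\in T_U\,|\,\tr M=0\}.
\]
Then $\dim T_U=t_r$, the sum $T_U=T_U^0\oplus\R P_U$ is orthogonal, and $T_U^\perp=\{M\,|\,MP_U=0\}$. Hence $(T_U^0)^\perp$ consists of the symmetric matrices that act on $U$ as a scalar. We also put
\[
 \K(U):=\{w\in\R^m\,|\,(\B w)P_U=0\}.
\]

\subsection{Faces, multipliers and tilt stability}\label{sec2.1}

Let $x$ be a boundary point of $\Gamma$ and $U=\Ker g(x)$. By \cite{RG95}, the face of $\Gamma$ having $x$ in its relative interior has affine hull $x+\K(U)$. Thus its dimension is $\dim\K(U)$ and its corank is $\dim U$.

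Since $g(0)=I$, Slater's condition holds. So $x^*\in\Gamma$ solves \eqref{prob} if and only if it has a \emph{multiplier}, that is, a matrix $S\succeq0$ with $\B^*S=\nabla\varphi(x^*)$ and $g(x^*)S=0$. (The sign of $S$ is opposite to that in \cite{LPB24}.) By convexity, $x^*$ is tilt-stable if and only if the mapping $v\mapsto\arg\min_{x\in\Gamma}\{\varphi(x)-\langle v,x\rangle\}$ is single-valued and Lipschitz continuous near $v=0$. The next lemma is a version of \cite[Theorem 3.2]{LPB24}. We give a direct proof.

\begin{lemma}\label{lem-tilt}
Let $\B$ be arbitrary and let $x^*$ solve \eqref{prob}. If every multiplier $S$ at $x^*$ satisfies $(\B w)S\ne0$ for all $w\neq0$, then $x^*$ is tilt-stable.
\end{lemma}
\begin{proof}
Suppose that $x_j\ne x_j'$ solve the problems with tilts $v_j,v_j'\to0$, that $x_j,x_j'\to x^*$, and that $\|v_j-v_j'\|=o(\delta_j)$, where $\delta_j:=\|x_j'-x_j\|$. Let $S_j,S_j'$ be corresponding multipliers. The numbers $\tr S_j=-\langle\nabla\varphi(x_j)-v_j,x_j\rangle$ are bounded. So, along a subsequence, $S_j$ tends to a multiplier $S$ at $x^*$ and $(x_j'-x_j)/\delta_j$ tends to a unit vector $w$. As $\nabla\varphi$ is monotone,
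\[
 \langle S_j,g(x_j')\rangle+\langle S_j',g(x_j)\rangle
 =\langle\B^*(S_j-S_j'),x_j'-x_j\rangle\le\langle v_j'-v_j,x_j'-x_j\rangle=o(\delta_j^2).
\]
Both terms on the left are nonnegative, and $\|XY\|_F^2\le\|X\|\|Y\|\langle X,Y\rangle$ for $X,Y\succeq0$. Therefore $(\B(x_j'-x_j))S_j=g(x_j')S_j=o(\delta_j)$. This gives $(\B w)S=0$, a contradiction.

Consequently, solutions near $x^*$ obey a Lipschitz estimate for small tilts. In particular $x^*$ is an isolated solution, and hence the only one. By convexity, the tilted problems are then solvable for small $v$ and their solutions tend to $x^*$ as $v\to0$. This proves tilt stability.
\end{proof}

\subsection{Gaussian measures and random subspaces}\label{sec2.2}

We use the following standard facts; see \cite{DS01,Gordon85}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u\ge0$ with probability at most $e^{-u^2/2}$. The number $\lambda_n:=\E\lambda_{\max}(G_1)$ satisfies $\lambda_n\le\sqrt{2n}$ and $\lambda_n/\sqrt{2n}\to1$. The Chevet--Gordon inequalities give
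\begin{equation}\label{gordon}
 \lambda_n-\sqrt m\le\E\min_{\|w\|=1}\lambda_{\max}(\G w)\le\E\max_{\|w\|=1}\lambda_{\max}(\G w)\le\lambda_n+\sqrt m .
\end{equation}
For a vector $s$, write $V(s):=\prod_{i<j}|s_i-s_j|$.

\begin{lemma}\label{lem-angle}
Let $1\le r\le n/4$. Let $s_1,\ldots,s_r$ be the squared cosines, in random order, of the principal angles between independent uniform $r$-dimensional subspaces $U,U'\subset\R^n$.
\begin{itemize}
\item[(i)] The density of $s$ on $(0,1)^r$ is at most $e^{4r^2\log(en/r)}\,V(s)\prod_i s_i^{-1/2}(1-s_i)^{(n-2r-1)/2}$.
\item[(ii)] The variable $W:=n\sum_is_i=n\langle P_U,P_{U'}\rangle$ satisfies $\E e^{\lambda W}\le(1-2\lambda)^{-r^2/2}$ for $\lambda<1/2$. In particular, $\E e^{\lambda(W-r^2)}\le e^{2\lambda^2r^2}$ for $|\lambda|\le1/4$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The density is proportional to the stated function \cite{AEK06}, so we only need to bound the normalizing integral from below. Put $A:=r^2\log(en/r)$ and restrict to the box $s_i\in[(2i-1)/n,2i/n]$, whose volume is $n^{-r}\ge e^{-A}$. On this box $V(s)\ge\prod_{j<r}j!/n^j\ge\prod_{j<r}(j/(en))^j\ge e^{-A}$, and the remaining factors have product at least $e^{-2r^2}\ge e^{-2A}$.

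(ii) Realize $U'$ as the range of a standard Gaussian $n\times r$ matrix $Y$. By rotation invariance, $\E[YY^\top|\,U']=nP_{U'}$. So $W$ is a conditional expectation of $\|P_UY\|_F^2$, which is $\chi^2$-distributed with $r^2$ degrees of freedom. Now apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem-tube}
Let $\mathcal S\subset\R^N$ be a coordinate projection of a subset of $\R^{N'}$ defined by polynomial equations of degree at most $4$, and let $\gamma$ be the standard Gaussian measure on $\R^N$. Then $\gamma(\mathcal S+[-\eta,\eta]^N)\le\gamma(\mathcal S)+N7^{3N'}\eta$ for every $\eta>0$.
\end{lemma}
\begin{proof}
Let $\mathcal S_j:=\mathcal S+([-\eta,\eta]^j\times\{0\})$, and express $|z|\le\eta$ as $z^2+z'^2=\eta^2$. The intersection of $\mathcal S_j$ with any line is then a linear image of a set defined by equations of degree at most $4$ in at most $3N'$ variables. By Milnor's theorem \cite{Milnor64}, such a set has at most $4\cdot7^{3N'-1}$ connected components. So the intersection is a union of at most $7^{3N'}$ intervals. Enlarging an interval by $\eta$ on both sides adds at most $\eta$ to its Gaussian measure. Fubini's theorem gives $\gamma(\mathcal S_{j+1})\le\gamma(\mathcal S_j)+7^{3N'}\eta$, and we sum over $j$.
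\end{proof}

\subsection{An elementary inequality}\label{sec2.3}

For an integer $k\ge2$ and for $s\in[0,1)$, $y\in[0,1)^k$ and $\rho\in(-1,1)$, define
\[
 F(s,y):=(1-s)\prod_{a=1}^k\frac{(1-y_a)^{1-1/k}}{1-sy_a},\qquad
 h(\rho,s):=\frac{\rho s(1-\rho)}{(1+\rho)(1-\rho s)}.
\]
In Section \ref{sec3.2}, $F$ will account for the equations that define a face, and $h$ for semidefiniteness. What matters in part (iii) below is that the constant exceeds $4$.

\begin{lemma}\label{lem-scalar}
Let $M(s,y)$ be the ratio of the largest to the smallest of the numbers $1-s,1-y_1,\ldots,1-y_k$. For every $a\in\{1,\ldots,k\}$,
\begin{itemize}
\item[(i)] $F(s,y)\le M(s,y)^{-1/k}$;
\item[(ii)] $F(s,y)\le(1+y_a)^{-1/k}$;
\item[(iii)] $0\le h(\sqrt{y_a},s)\le1/2$ and $-\log F(s,y)\ge4.1\,h(\sqrt{y_a},s)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $-\log F(s,y)=\sum_a\Lambda_k(s,y_a)$, where
\[
 \Lambda_k(s,z):=\log(1-sz)-\tfrac1k\log(1-s)-(1-\tfrac1k)\log(1-z).
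\]
From $1-sz\ge\max\{1-s,1-z\}$ we get $\Lambda_k\ge\frac2k\Lambda_2$ and $2\Lambda_2(s,z)\ge\big|\log\frac{1-s}{1-z}\big|$. Summing over $a$ gives (i). From $(1-sz)^2\ge(1-s^2)(1-z^2)$ we get $2\Lambda_2(s,z)\ge\log(1+z)$, which gives (ii).

For (iii), put $\rho=\sqrt{y_a}$ and $h=h(\rho,s)$. We may assume $\rho,s>0$. Differentiation shows that $\Lambda_k(s,\cdot)$ is minimized at $z=\max\{0,(ks-k+1)/s\}$, and that
\[
 b_k(s):=k\min_{0\le z<1}\Lambda_k(s,z)=\int_0^s\min\Big\{\frac1{1-u},\frac{k-1}u\Big\}\,du .
\]
Thus $-\log F\ge b_k(s)$, and $b_k(s)$ is nondecreasing in both $k$ and $s$. By a direct computation and the Cauchy--Schwarz inequality,
\begin{equation}\label{invh}
 \frac1h=1+\frac1s\Big(\frac1\rho+\frac{2(1-s)}{1-\rho}\Big)
 \ge1+\frac{(1+\sqrt{2(1-s)})^2}{s}=\frac{(\sqrt2+\sqrt{1-s})^2}{s}.
\end{equation}
In particular $h\le1/2$.

\noindent{\bf Case 1: $s\le0.9$.} If $s\le1/2$, then $b_2(s)\ge s\ge4.5h$ by \eqref{invh}. If $1/2\le s\le0.9$, then $b_2(s)=\log(4s)\ge1.38s$, by concavity and a check at the two endpoints, while $s\ge2.99h$ by \eqref{invh}. Since $1.38\cdot2.99>4.1$, the claim follows.

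\noindent{\bf Case 2: $s>0.9$.} With $\zeta:=s(1-\rho^2)/(1-s)$ we have
\[
 \Lambda_2(s,\rho^2)=\log\frac{1+\zeta}{\sqrt\zeta}+\frac12\log s,\qquad
 \frac1h\ge1+\frac1\rho+\frac{2(1+\rho)}\zeta .
\]
If $\zeta\le2$, then $h\le1/4$ and $4.1h<\log3.6=b_2(0.9)$, so we are done. Let $\zeta>2$. The lower bound for $1/h$ then decreases in $\rho\in(0,1]$, so $4h\le2\zeta/(\zeta+2)$. The derivative of
\[
 \psi(\zeta):=\log\frac{1+\zeta}{\sqrt\zeta}-\frac{2\zeta}{\zeta+2}
\]
has the sign of $\zeta^3-5\zeta^2-8\zeta-4$, whose only positive root lies in $(6,7)$. Both the logarithm and the fraction increase on $[6,7]$, so $\psi\ge\log(7/\sqrt6)-14/9>-0.51$. Hence $\Lambda_2(s,\rho^2)\ge4h-0.57\ge4.1h-0.62$, and
\[
 -\log F\ge\tfrac2k(4.1h-0.62)+(1-\tfrac1k)\,b_k(0.9).
\]
As $4.1h\le2.05$, it suffices to have $(k-1)b_k(0.9)\ge1.24+2.05(k-2)$. This holds because $b_k(0.9)$ exceeds $1.28$, $1.69$ and $1.93$ for $k=2,3,4$, respectively, and exceeds $2.08$ for $k\ge5$.
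\end{proof}

\section{Tilt stability of random SDPs}\label{sec3}

We begin with what transversality and dimension counting give. The arguments are of the type used in \cite{AHO97,Shapiro97}.

\begin{proposition}\label{prop-generic}
Almost surely, the following two assertions hold for every $x\in\Gamma$.
\begin{itemize}
\item[(i)] $\B^*$ is injective on $\{S\in\Sn\,|\,g(x)S=0\}$. In particular, multipliers are unique.
\item[(ii)] If $U\subset\Ker g(x)$ has dimension $r\ge1$ and $\dim\K(U)\ge d\ge1$, then $(d+1)(t_r-m+d)\le r(n-r)$. For $d=1$ this inequality reads $r(n+1)\le2m-2$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The case $x=0$ is trivial. The mapping $(\B,x)\mapsto I+\B x$ is a submersion where $x\ne0$. By parametric transversality, for almost every $\B$ the mapping $g$ is transversal to every manifold of symmetric matrices of fixed rank. The normal space of that manifold at $g(x)$ is $\{S\,|\,g(x)S=0\}$, and (i) follows.

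(ii) Put $k:=d+1$. Since $(\B x)P_U=-P_U$, we have $x\notin\K(U)$. So there is a $k$-dimensional subspace $E\subset\R x+\K(U)$, and it satisfies $\B E\subset(T_U^0)^\perp$. For fixed $(U,E)$ this inclusion imposes $k(t_r-1)$ independent linear conditions on $\B$. The triples $(\B,U,E)$ satisfying it therefore form a manifold of dimension
\[
 \dim\HH-k(t_r-1)+r(n-r)+k(m-k).
\]
If the asserted inequality fails, this dimension is smaller than $\dim\HH$, and the projection of the manifold to $\HH$ is a null set. The last sentence follows from $2t_r=r(n-r)+r(n+1)$.
\end{proof}

\subsection{Sufficient characterizations of tilt stability}\label{sec3.1}

\begin{theorem}\label{thm-rank}
Almost surely, the following holds for every convex continuously differentiable $\varphi$ and every solution $x^*$ of \eqref{prob}. If the multiplier $S$ at $x^*$ has $\rank S>r^*$, then $x^*$ is tilt-stable. In particular, if $n\ge2m-2$, every solution with $\nabla\varphi(x^*)\ne0$ is tilt-stable.
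\end{theorem}
\begin{proof}
Proposition \ref{prop-generic} (ii) with $U=\Img S$ and $d=1$ gives $\K(\Img S)=\{0\}$. As the multiplier is unique, Lemma \ref{lem-tilt} applies. If $n\ge2m-2$, then $r^*=0$, and $\nabla\varphi(x^*)\ne0$ forces $S\ne0$.
\end{proof}

\begin{remark}
The set $\Upsilon^*$ of \cite[Corollary 3.1]{LPB24} is the union of the spaces $\K(U)$ over all $U\subset\Ker g(x^*)$ whose dimension is the minimum rank of a multiplier. Proposition \ref{prop-generic} (ii) says that, almost surely, this set is $\{0\}$ whenever that rank exceeds $r^*$.
\end{remark}

Away from the threshold, the stability is uniform in both the objective and the dimension.

\begin{theorem}\label{thm-mod}
For every $\varepsilon>0$ there are $C_\varepsilon,\kappa>0$ with the following property. If $m\le(1/2-\varepsilon)n$, then with probability at least $1-C_\varepsilon e^{-\kappa n}$ the set $\Gamma$ lies between the centered balls of radii $1/2$ and $3$, every unit vector $c$ gives a unique minimizer $x(c)$ of $\langle c,\cdot\rangle$ on $\Gamma$, and
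\[
 \|x(c)-x(c')\|\le C_\varepsilon\|c-c'\|\quad\text{for all unit vectors }c,c'.
\]
\end{theorem}
\begin{proof}
We may assume that $n$ is large. By \eqref{gordon}, concentration and $\sqrt m\le\frac12\sqrt{2n}$, outside an event of probability $2e^{-\kappa n}$ we have $\|w\|/3\le\lambda_{\max}(\B w)\le2\|w\|$ for all $w$. This gives the two inclusions, as well as $\|\B w\|\le2\|w\|$ and $\|g(x)\|\le7$ on $\Gamma$.

For a unit vector $u\in\R^n$ and orthonormal $v,w\in\R^m$, let
\[
 \Psi(u,v,w):=\big((I-uu^\top)(\B v)u,\ (I-uu^\top)(\B w)u\big).
\]
For a fixed triple, this is a centered Gaussian vector of dimension $2n-2$ with covariance $I/(4n)$. So $\mathbb P(\|\Psi\|\le\delta)\le(C\delta)^{2n-2}$ for all $\delta>0$, with $C$ absolute. On the event above, $\Psi$ is Lipschitz with an absolute constant. For $\delta<1$ the triples have a $\delta$-net, in the maximum of the three norms, of size at most $(3/\delta)^{n+2m}$. Hence, on that event, $\min\|\Psi\|\le\delta$ has probability at most $C_1^n\delta^{\,n-2m-2}$. Fix $\delta=\delta(\varepsilon)\in(0,1)$ making this at most $e^{-n}$, and assume from now on that $\|\Psi\|\ge\delta$ everywhere.

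Let $x,x'\in\Gamma$ and let $u\in\Ker g(x)$ be a unit vector. Write $z:=x'-x=\sigma x/\|x\|+z_0$ with $z_0\perp x$. Since $(\B x)u=-u$, the bound on $\Psi$ gives $\|(\B z)u\|\ge\delta\|z_0\|$. We also have $|\sigma|/3\le\|(\B z)u\|+2\|z_0\|$. Therefore
\[
 \|z\|^2\le100\delta^{-2}\|(\B z)u\|^2=100\delta^{-2}\|g(x')u\|^2\le700\delta^{-2}\,u^\top g(x')u .
\]
Now let $x$ minimize $\langle c,\cdot\rangle$, with multiplier $S$. Then $1=\|\B^*S\|\le2\tr S$. Summing over the spectral decomposition of $S$, we obtain $\langle c,x'-x\rangle=\langle S,g(x')\rangle\ge\delta^2\|x'-x\|^2/1400$. This proves uniqueness. Adding the same inequality for $c'$ gives the Lipschitz constant $700\delta^{-2}$.
\end{proof}

\subsection{Sharpness of the rank condition}\label{sec3.2}

We now prove that the faces permitted by the dimension count do occur.

\begin{theorem}\label{thm-face}
For every integer $d\ge1$ there is a constant $C_d$ such that the following holds for all $m\ge1$ and $1\le r\le n$. If \eqref{range} holds, then $\Gamma$ has a face of dimension $d$ and corank $r$ with probability at least $1-C_d\,r/n$. If \eqref{range} fails, then almost surely it has no such face.
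\end{theorem}
\begin{proof}
The space $\K(U)$ is the kernel of a linear mapping from $\R^m$ to $T_U$, so such a face has $d\ge m-t_r$. This is Pataki's inequality \cite{Pataki98}. Together with Proposition \ref{prop-generic} (ii), it proves the second assertion.

Assume \eqref{range} and put $k:=d+1$. Below, $C$ and $\kappa$ denote positive constants depending only on $d$. By enlarging $C_d$, we may assume that $r/n$ is smaller than any prescribed such constant. In particular, $n$ is large. Condition \eqref{range} then gives $rn/4\le m\le n^2$. Let $\mathcal S\subset\HH$ be the set of those $\G$ for which the required face exists. We bound $\gamma(\mathcal S)$ from below in five steps.

\medskip\noindent
{\bf Step 1: to plant a face.}
Let $\omega=(U,e_1,\ldots,e_k)$ consist of a uniform $r$-dimensional subspace of $\R^n$ and an independent uniform orthonormal $k$-frame of $\R^m$, whose span is $E$. Let $\Pi_\omega$ be the orthogonal projector of $\HH$ onto $E\otimes T_U^0$, and let $\gamma_\omega$ be the standard Gaussian measure on $\Ker\Pi_\omega$. Set
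\[
 \theta:=\sqrt{2.025\,n},\qquad\Theta_U:=\theta\big(\tfrac rnI-P_U\big).
\]
For $Z\in\HH$, define
\[
 f_\omega(Z):=\exp\big(\langle\Theta_U,Ze_1\rangle-\tfrac12\|\Theta_U\|_F^2\big)
\]
if the projection of $Ze_1-\Theta_U$ onto ${\rm span}\{I,P_U\}$ has Frobenius norm at most $n^{1/4}$, and $f_\omega(Z):=0$ otherwise. Let $\mu_\omega:=f_\omega\gamma_\omega$. Since $e_1\otimes\Theta_U\in\Ker\Pi_\omega$, the measure $\mu_\omega$ is the translate of $\gamma_\omega$ by $e_1\otimes\Theta_U$, restricted to an event of probability $1-e^{-\sqrt n/2}$. We claim that
\begin{equation}\label{planted}
 \mu_\omega(\mathcal S)\ge1-2e^{-\sqrt n/2}.
\end{equation}

Under the translated measure, $Ze_1=\Theta_U+\chi P_U/\sqrt r+Y$, where $\chi$ is standard normal and $Y$ is a standard Gaussian symmetric matrix on $U^\perp$. On the truncation event, $|\chi|\le n^{1/4}$. Outside a further event of probability $e^{-\sqrt n/2}$, we have $\lambda_{\min}(Y)\ge-\sqrt{2n}-n^{1/4}$. For large $n$, $\theta>\sqrt{2n}+2n^{1/4}$. So the smallest eigenvalue $\sigma$ of $Ze_1$ is negative, and its eigenspace is exactly $U$. For $\G=Z$, the point $x=\sqrt{2n}\,e_1/|\sigma|$ therefore lies in $\Gamma$ and has $\Ker g(x)=U$.

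The composition of $Z$ with the projector onto $T_U^0$ vanishes on $E$ and is a standard Gaussian mapping on $E^\perp$. It is almost surely injective on $E^\perp$, because $m-k\le t_r-1$ by the first inequality in \eqref{range}. Hence $\K(U)\subset E$. For $w\in E$, the matrix $Zw$ acts on $U$ as a scalar, which is linear in $w$ and nonzero at $e_1$. Thus $\dim\K(U)=k-1=d$, which proves \eqref{planted}.

\medskip\noindent
{\bf Step 2: to compute the second moment.}
Put $\eta:=e^{-n^5}$ and $\tau:=1-\eta^4$. Let $(Z,Z')$ be a jointly Gaussian pair of standard Gaussian vectors of $\HH$ with cross-covariance $\tau I$, and let $p_\tau$ be its density with respect to $\gamma\otimes\gamma$. Define
\[
 L_\omega(z):=\int p_{\sqrt\tau}(z,z')\,\mu_\omega(dz'),\qquad L:=\E_\omega L_\omega .
\]
Then $L_\omega\gamma$ is the image of $\mu_\omega\otimes\gamma$ under $(z,z'')\mapsto\sqrt\tau z+\sqrt{1-\tau}\,z''$. Let $\omega'$ be an independent copy of $\omega$. The semigroup property of the kernels $p_\tau$ gives
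\begin{equation}\label{second}
 \int L^2d\gamma=\E_{\omega,\omega'}\iint p_\tau\,d\mu_\omega\,d\mu_{\omega'}=\E_{\omega,\omega'}[\Delta\,\Omega].
\end{equation}
Here $\Delta$ is the joint density of $(\Pi_\omega Z,\Pi_{\omega'}Z')$ at the origin divided by the product of the two marginal densities at the origin, and
\[
 \Omega:=\E\big[f_\omega(Z)f_{\omega'}(Z')\,\big|\,\Pi_\omega Z=0,\ \Pi_{\omega'}Z'=0\big].
\]

Let $R:=\tau(\langle e_a,e_b'\rangle)_{a,b}$, let $\rho_1,\ldots,\rho_k$ be its singular values in random order, and put $y_a:=\rho_a^2$. Let $s_1,\ldots,s_r\in(0,1)$ be the squared cosines of the principal angles between $U$ and $U'$. They are independent of $R$. Choose principal vectors $u_i\in U$ and $u_i'=\sqrt{s_i}\,u_i+\sqrt{1-s_i}\,v_i\in U'$, with orthonormal $v_i\in U^\perp$. Let $O$ be the orthogonal involution that exchanges $u_i$ with $u_i'$ for every $i$ and fixes $(U+U')^\perp$ pointwise. We identify $T_{U'}$ with $T_U$ by $M\mapsto OMO$. This identification preserves traces and sends $P_{U'}$ to $P_U$. Let $\J M$ be the projection of $OMO$ onto $T_U$. Then $\J$ is a self-adjoint contraction of $T_U$. In the singular bases of $R$, the projections of $Z$ onto $E\otimes T_U$ and of $Z'$ onto $E'\otimes T_{U'}$ split into $k$ independent pairs, with covariances
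\begin{equation}\label{cov}
 \begin{pmatrix}I&\rho_a\J\\ \rho_a\J&I\end{pmatrix},\qquad a=1,\ldots,k.
\end{equation}

Put $\nu:=n-2r$. For $z\perp U+U'$, the matrix $u_iz^\top+zu_i^\top\in T_U^0$ is an eigenvector of $\J$ with eigenvalue $\sqrt{s_i}$. This accounts for $r\nu$ eigenvalues of the compression of $\J$ to $T_U^0$. The number of remaining ones is $\ell:=t_r-1-r\nu=(3r^2+r)/2-1\le2r^2$, and they lie in $[-1,1]$. Hence
\begin{equation}\label{Delta}
 \Delta\le\prod_{a=1}^k\Big[(1-y_a)^{-\ell/2}\prod_{i=1}^r(1-s_iy_a)^{-\nu/2}\Big].
\end{equation}

We need two bounds for $\Omega$. For the first, drop the truncation. Conditionally, $\langle\Theta_U,Ze_1\rangle+\langle\Theta_{U'},Z'e_1'\rangle$ is a centered Gaussian variable. Its variance is at most the unconditional one, $2\|\Theta_U\|_F^2+2R_{11}\langle\Theta_U,\Theta_{U'}\rangle$. With $W:=n\sum_is_i$, this gives
\begin{equation}\label{Omega1}
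 \Omega\le\exp\big(R_{11}\langle\Theta_U,\Theta_{U'}\rangle\big)=\exp\big(2.025\,R_{11}(W-r^2)\big).
\end{equation}

For the second bound, let $\xi_a:=-\langle Ze_a,P_U\rangle/\sqrt r$, and define $\xi'\in\R^k$ in the same way from $Z'$ and $\omega'$. The planes with orthonormal bases $u_iu_i^\top$, $(u_iv_i^\top+v_iu_i^\top)/\sqrt2$ are mutually orthogonal and invariant under $\J$. On the $i$th plane, $\J$ has the matrix
\[
 \begin{pmatrix}s_i&\sqrt{2s_i(1-s_i)}\\ \sqrt{2s_i(1-s_i)}&1-2s_i\end{pmatrix}.
\]
Since $P_U=\sum_iu_iu_i^\top$, it follows that for $|\rho|<1$,
\[
 q(\rho):=\frac1r\big\langle P_U,(I+\rho\J)^{-1}P_U\big\rangle
 =\frac1r\sum_{i}\frac{1+\rho-2\rho s_i}{(1+\rho)(1-\rho s_i)}=1-\frac1r\sum_ih(\rho,s_i).
\]
Write $\tilde\xi,\tilde\xi'$ for the coordinates of $\xi,\xi'$ in the singular bases of $R$. By \eqref{cov}, the conditional law of $(\xi,\xi')$ has density proportional to $e^{-Q/2}$, where
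\[
 Q=\frac12\sum_a\big[(\tilde\xi_a+\tilde\xi_a')^2q(\rho_a)+(\tilde\xi_a-\tilde\xi_a')^2q(-\rho_a)\big]
 \ge(1-\bar h)(\|\xi\|^2+\|\xi'\|^2).
\]
Here $\bar h:=\max_a\frac1r\sum_ih(\rho_a,s_i)\in[0,\frac12]$, and we used $h(-\rho_a,s_i)\le0$. So the conditional variance of $\xi_1+\xi_1'$ is at most $2/(1-\bar h)$.

Wherever $f_\omega(Z)\ne0$, we have
\[
 f_\omega(Z)\le\exp\big(\tfrac12\theta^2r+\theta\sqrt r\,n^{1/4}\big)
 \quad\text{and}\quad
 \xi_1\ge\theta_0:=\theta\sqrt r\,(1-r/n)-n^{1/4}>0,
\]
and likewise for $\omega'$. The conditional probability that $\xi_1+\xi_1'\ge2\theta_0$ is at most $\exp(-\theta_0^2(1-\bar h))$. Put
\[
 \mathcal E:=r^2\log(en/r)+rn^{3/4},\qquad F_i:=F(s_i,y).
\]
Since $0\le\theta^2r-\theta_0^2\le C\mathcal E$ and $2.025/4.1<0.494$, Lemma \ref{lem-scalar} (iii) yields
\begin{equation}\label{Omega2}
 \Omega\le\exp\big(\theta^2r\bar h+C\mathcal E\big)\le e^{C\mathcal E}\prod_{i=1}^rF_i^{-0.494n}.
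\end{equation}

\medskip\noindent
{\bf Step 3: to bound the contribution of $\|R\|_F\le0.1$.}
In this region \eqref{Delta} gives $\log\Delta\le\|R\|_F^2(2r^2+W)$. Together with \eqref{Omega1}, this yields
\[
 \Delta\,\Omega\le\exp\big(3r^2\|R\|_F^2+\lambda(W-r^2)\big),\qquad\lambda:=\|R\|_F^2+2.025R_{11},
\]
where $|\lambda|\le2.125\|R\|_F\le1/4$. Apply Lemma \ref{lem-angle} (ii) first to $U,U'$, and then to $E,E'\subset\R^m$, noting that $\|R\|_F^2\le\langle P_E,P_{E'}\rangle$. As $m\ge rn/4$, we obtain
\begin{equation}\label{small}
 \E\big[\Delta\,\Omega\,;\ \|R\|_F\le0.1\big]\le\E\,e^{13r^2\|R\|_F^2}\le\Big(1-\frac{26r^2}m\Big)^{-k^2/2}\le1+\frac{Cr}n .
\end{equation}

\medskip\noindent
{\bf Step 4: to bound the contribution of $\|R\|_F>0.1$.}
Put $\alpha_i:=1-s_i$ and $\beta_a:=1-y_a$. The numbers $y_a/\tau^2$ are the squared cosines of the principal angles between $E$ and $E'$. By Lemma \ref{lem-angle} (i) and $m\le n^2$, the density of $(s,y)$ on $(0,1)^r\times(0,\tau^2)^k$ is at most
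\[
 e^{C\mathcal E}\,V(s)V(y)\prod_is_i^{-1/2}\alpha_i^{(\nu-1)/2}\prod_ay_a^{-1/2}\beta_a^{(m-2k-1)/2}.
\]
The second inequality in \eqref{range} is equivalent to $m-\ell\ge k+r\nu(1-1/k)-r^2/k$, that is, to
\[
 \frac{m-2k-1-\ell}2\ge\frac{r\nu}2\Big(1-\frac1k\Big)-1-\frac{r^2+k^2-k}{2k}.
\]
Since $\beta_a\le1$, it follows from \eqref{Delta} that the product of $\Delta$ and the density is at most
\begin{equation}\label{integrand}
 e^{C\mathcal E}\,H\prod_i\frac{F_i^{\nu/2}}{\sqrt{s_i}\,\alpha_i}\prod_a\frac1{\sqrt{y_a}\,\beta_a},
 \qquad H:=\frac{V(s)V(y)\prod_i\alpha_i^{1/2}}{\prod_a\beta_a^{(r^2+k^2-k)/(2k)}}.
\end{equation}
The numerator and the denominator of $H$ are homogeneous in $(\alpha,\beta)$ of the same degree $(r^2+k^2-k)/2$. This is why no slack in \eqref{range} is needed.

Let $M_i:=M(s_i,y)\ge1$ and $\beta_*:=\min_a\beta_a\ge1-\tau^2$. Then $\alpha_i\le M_i\beta_*$, $|s_i-s_j|\le M_iM_j\beta_*$ and $|y_a-y_b|\le M_1\beta_*$. Hence $H\le\prod_iM_i^{r+k^2}$. We also have $1/\alpha_i\le M_i/\max\{\alpha_i,1-\tau^2\}$, and $M_i\le F_i^{-k}$ by Lemma \ref{lem-scalar} (i). Insert these bounds in \eqref{integrand} and multiply by \eqref{Omega2}. Each $F_i$ then carries the exponent
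\[
 \nu/2-0.494n-k(r+k^2+1)\ge n/200,
\]
where the inequality holds because $r/n$ is small. In the present region $\max_ay_a\ge0.01/k$, so Lemma \ref{lem-scalar} (ii) gives $\prod_iF_i^{n/200}\le e^{-\kappa rn}$. What remains is a product of $r+k$ one-dimensional integrals, each at most
\[
 \int_0^1\frac{du}{\sqrt u\,\max\{1-u,1-\tau^2\}}\le Cn^5 .
\]
As $(Cn^5)^{r+k}\le e^{C\mathcal E}$, and $\mathcal E/(rn)$ is small when $r/n$ is small, we conclude that
\begin{equation}\label{large}
 \E\big[\Delta\,\Omega\,;\ \|R\|_F>0.1\big]\le e^{C\mathcal E-\kappa rn}\le e^{-\kappa rn/2}.
\end{equation}

\medskip\noindent
{\bf Step 5: to remove the smoothing.}
By \eqref{second}, \eqref{small} and \eqref{large}, $\int L^2d\gamma\le1+Cr/n$. Fix orthonormal coordinates in $\HH$, put $N:=\dim\HH\le n^4$, and let $\mathcal S^\eta:=\mathcal S+[-\eta,\eta]^N$. The point $\sqrt\tau z+\sqrt{1-\tau}\,z''$ is within Euclidean distance $\eta^2(\|z\|+\|z''\|)$ of $z$. By Markov's inequality, this exceeds $\eta$ only on a set of $(\mu_\omega\otimes\gamma)$-measure at most $Cn^2\eta$. So \eqref{planted} gives $\int_{\mathcal S^\eta}L\,d\gamma\ge1-3e^{-\sqrt n/2}$. By the Cauchy--Schwarz inequality,
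\[
 \gamma(\mathcal S^\eta)\ge\frac{(1-3e^{-\sqrt n/2})^2}{1+Cr/n}.
\]
By Section \ref{sec2.1}, $\G\in\mathcal S$ if and only if there are $x\in\R^m$, an orthogonal matrix $[X_1\ X_2]$ with $X_1\in\R^{n\times r}$, and invertible matrices $A_0,A_1,A_2$ such that
\[
 I+\B x=X_2A_0A_0^\top X_2^\top,\qquad A_1\mathbf MA_2=\begin{pmatrix}I_{m-d}&0\\0&0\end{pmatrix},
\]
where $\mathbf M$ is the $nr\times m$ matrix of the mapping $w\mapsto(\B w)X_1$. After adding the inverses of the $A_j$ as unknowns, all these conditions are polynomial equations of degree at most $4$ in at most $Cn^4$ variables. Lemma \ref{lem-tube} gives $\gamma(\mathcal S)\ge\gamma(\mathcal S^\eta)-e^{Cn^4-n^5}$. Therefore $\gamma(\mathcal S)\ge1-C_d\,r/n$.
\end{proof}

\subsection{Application to linear SDPs}\label{sec3.3}

Consider now the linear SDP
\begin{equation}\label{lin}
 \min_{x\in\R^m}\big\{\langle c,x\rangle\ \ {\rm s.t.}\ \ I+\B x\succeq0\big\}.
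\end{equation}
Call $c$ \emph{unstable} if \eqref{lin} has a solution that is not tilt-stable. The multipliers at any solution are the optimal solutions of the dual problem. By Proposition \ref{prop-generic} (i), almost surely every $c$ for which \eqref{lin} is solvable has exactly one multiplier, denoted by $S(c)$.

\begin{theorem}\label{thm-lin}
There is an absolute constant $C$ such that the following assertions hold for all $m,n\ge1$.
\begin{itemize}
\item[(i)] Let $1\le r\le r^*$. With probability at least $1-Cr/n$, there is $c\ne0$ with $\rank S(c)=r$ for which \eqref{lin} has more than one solution.
\item[(ii)] With probability at least $1-Cm/n^2$,
\[
 \max\{\rank S(c)\ |\ c\text{ is unstable}\}=\Big\lfloor\frac{2m-2}{n+1}\Big\rfloor .
\]
\item[(iii)] The probability that no nonzero $c$ is unstable equals $1$ if $n\ge2m-2$, and is at most $C/n$ if $n\le2m-3$.
\end{itemize}
\end{theorem}
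\begin{proof}
(i) We may assume $r<n$. Put $m':=\lceil r(n+1)/2\rceil+1$, so that $m'\le m$. The number $2(t_r-m'+1)$ equals $r(n-r)$ or $r(n-r)-1$. Hence \eqref{range} holds for $d=1$ with $m'$ in place of $m$. Apply Theorem \ref{thm-face} to $G_1,\ldots,G_{m'}$. With probability at least $1-C_1r/n$, there are an $r$-dimensional subspace $U$ and a nondegenerate segment in $\Gamma$ on which $g(x)P_U=0$. Take $c:=\B^*P_U$. On $\Gamma$ we have $\langle c,x\rangle=\langle P_U,g(x)\rangle-r\ge-r$, with equality on the segment. Thus $c\neq0$, the whole segment is optimal, and $S(c)=P_U$.

(ii) Theorem \ref{thm-rank} shows that the maximum is almost surely at most $r^*$. If $r^*=0$, it is attained at $c=0$. Otherwise use (i) with $r=r^*\le2m/n$.

(iii) This follows from Theorem \ref{thm-rank} and from (i) with $r=1$.
\end{proof}

The faces of higher dimension show how large a solution set can be beyond the threshold. Its maximal dimension increases by one near each of the ratios $m/n=1/2,\,2/3,\,3/4,\ldots$

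\begin{corollary}\label{cor-dim}
Let $\varepsilon>0$ and $m\le(1-\varepsilon)n$. With probability at least $1-C_\varepsilon/n$, the largest dimension of a solution set of \eqref{lin} with $c\ne0$ equals the largest integer $d\ge0$ such that $(d+1)(n-m+d)\le n-1$.
\end{corollary}
\begin{proof}
The nonempty solution sets with $c\neq0$ are exactly the nonempty proper faces of $\Gamma$, since the face with kernel $U$ is exposed by $\B^*P_U$. By Proposition \ref{prop-generic} (ii) and $m<n$, almost surely every proper face of positive dimension has corank one. For $r=1$ we have $t_1=n>m$, so \eqref{range} reduces to the stated inequality. That inequality forces $d+1\le1/\varepsilon$, and Theorem \ref{thm-face} completes the proof.
\end{proof}

\begin{remark}\label{rem-ball}
The instability in Theorem \ref{thm-lin} (iii) is typical, but the dimensions alone do not force it. The unit ball of $\R^m$ is described by $g(x)=\left(\begin{smallmatrix}1&x^\top\\x&I_m\end{smallmatrix}\right)$. At a boundary point, $\Ker g(x)$ is spanned by $u=(1,-x)$, and $(\B w)u\ne0$ for all $w\ne0$. By compactness, the condition that $(\B w)u\neq 0$ for all nonzero $w$ and all nonzero kernel vectors $u$ survives padding with an identity block and small perturbations of $\B$. By Lemma \ref{lem-tilt}, the probability in (iii) is therefore positive whenever $n\ge m+1$.
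\end{remark}

\section{Conclusion}\label{sec4}

For SDPs over a Gaussian random spectrahedron, a multiplier of rank larger than $\lfloor(2m-2)/(n+1)\rfloor$ almost surely guarantees tilt stability for every smooth convex objective. When $m=o(n^2)$, with high probability no smaller cutoff does so. Tilt stability of all nonzero linear objectives passes from probability one to probability $O(1/n)$ between $n=2m-2$ and $n=2m-3$. The reason is that, for fixed $d\ge1$ and $r=o(n)$, a face of dimension $d$ and corank $r$ occurs with high probability as soon as the two inequalities in \eqref{range} allow it. We have not proved sharpness with probability tending to one for coranks comparable to $n$. That range includes SDPs in standard primal form with few equality constraints, and it remains open.

\end{document}
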